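\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\db}{\mathsf{d}_{\mathrm{b}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

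\title{Hamilton--Jacobi equations for Wasserstein controlled gradient flows: limits to regularity in $W_p$ for $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforti, Kraaij, Tamanini and Tonon study the value function of a controlled Wasserstein gradient flow, under McCann's condition, in the $W_p$ topology with $1\le p<2$. We ask how regular it can be in that topology. If the energy is an internal energy and the reward is Lipschitz for the bounded Lipschitz distance, we show that the value function is H\"older continuous in $W_p$ with exponent $2p/(p+2)$, uniformly in the energy and the dimension. This exponent is optimal: in every dimension $d\ge2$, one explicit internal energy and one smooth linear reward attain the bound up to a logarithmic factor. For R\'enyi entropies of large order $m$ and $d\ge3$, a fixed smooth reward gives a $W_p$-Lipschitz constant at least of order $m^{1/p-1/2}$. With an interaction energy, continuity itself can fail. For each $p<2$ and $d\ge2$ we find a smooth convex doubling interaction potential and a smooth reward whose value function is $W_p$-discontinuous at every measure of finite energy, along sequences unbounded in $W_2$. Its upper $W_p$-relaxation is not a viscosity subsolution, so the main theorem of that paper does not hold in its stated generality.
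\end{abstract}

\tableofcontents

\section{Introduction}

Consider on $\cP_2(\R^d)$ an energy satisfying McCann's condition,
\begin{equation}\label{eq:energy}
\cE(\mu)=\int U(\mu)\dd x+\frac12\iint W(x-y)\dd\mu(x)\dd\mu(y),
\end{equation}
with pressure $P(r)=rU'(r)-U(r)$. Given a bounded reward $h$, let $\Phi(\mu_0)$ be the value of the problem
\begin{equation}\label{eq:control}
\begin{split}
\sup_{(\mu_t,u_t)_{t\ge0}}\ &\int_0^\infty e^{-t}\Big(h(\mu_t)-\frac12\|u_t\|^2_{L^2(\mu_t)}\Big)\dd t\\
&\text{s.t.}\quad \partial_t\mu_t-\Delta P(\mu_t)+\nabla\cdot\big((u_t-\nabla W*\mu_t)\mu_t\big)=0.
\end{split}
\end{equation}
The associated Hamilton--Jacobi equation is
\begin{equation}\label{eq:HJ}
f+\ip{\operatorname{grad}\cE}{\operatorname{grad}f}-\frac12\|\operatorname{grad}f\|^2=h.
\end{equation}
Conforti, Kraaij, Tamanini and Tonon \cite{CKTT} treat rewards that are continuous in $W_p$ for some $p<2$. Their main theorem states that the upper and lower semicontinuous relaxations of $\Phi$ in $W_p$ are a subsolution and a supersolution of \eqref{eq:HJ}. The comparison principle of \cite{CKT1,CKT2} then identifies the two relaxations, so that $\Phi$ is continuous in $W_p$. The argument is by compactness and gives no modulus. We find the best H\"older exponent that holds for all internal energies, and we show that for general interactions the continuity statement fails.

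\paragraph{Nonlinear diffusions and weak distances}
For the heat flow, a $W_1$-Lipschitz reward has a $W_1$-Lipschitz value function. The following picture suggests why nonlinear diffusions behave differently. Suppose that diffusion is very fast where the density exceeds $1$ and absent elsewhere. In dimension $d\ge3$, take a region of density $1$ with $\eps^{2-d}$ holes of radius $\eps$. Mass placed in a hole stays there. If this mass is moved just outside the hole, it starts to diffuse. The holes have total capacity of order one, so a fixed fraction of it travels a distance of order one. Thus a displacement of size $\eps^{1+2/p}$ in $W_p$, namely a mass $\eps^2$ moved over a distance $\eps$, has an effect of size $\eps^2$. The ratio of the two exponents is $2p/(p+2)$. The controller can also act on the holes, so this picture alone says nothing about $\Phi$. We use a family of rewards for which $\Phi$ admits explicit upper and lower bounds.

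\paragraph{Literature review}
With linear diffusion, $W_1$-Lipschitz bounds on the value function are a standard tool of mean field control, see e.g.\ \cite{CDJS}. The well-posedness theories of \cite{CGKPR,DaSe} also rest on Lipschitz data. For uncontrolled nonlinear diffusions, contraction in $W_2$ is equivalent to McCann's condition \cite{BoCa}. V\'azquez \cite{Va} showed that the porous medium equation is not a contraction in $W_p$ for large $p$ when $d\ge2$. Huang and Liu \cite{HuLi} recently determined the exact range of $p$ for which it is one. These results decide when the flow has Lipschitz constant one. We know of no earlier modulus of continuity for $\Phi$ in $W_p$ valid for all internal energies, and of no earlier example in which $\Phi$ fails to be Lipschitz for a smooth reward.

Several ideas used below come from elsewhere. The size and number of the holes are the critical ones of Cioranescu and Murat \cite{CiMu}. Integrating the pressure in time is the Baiocchi--Duvaut transform, familiar from the Stefan problem and the mesa limit \cite{CaFr}. The curves in Lemma \ref{lem:steer} are those of \cite{DaSa,MTV}. Splitting a perturbation into a part small in total variation and a part small in $W_2$ is an interpolation argument, and distances built on such splittings appear in \cite{PiRo}.

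\paragraph{Our contribution}
For $W=0$ we prove a H\"older estimate with exponent $2p/(p+2)$, which is $2/3$ for $W_1$ (Theorem \ref{thm:upper}). It is optimal for one fixed energy when $d\ge2$ (Theorem \ref{thm:single}). For $d\ge3$ it is also the optimal estimate that is uniform over the R\'enyi entropies (Theorem \ref{thm:renyi}). In particular, the continuity in \cite{CKTT} cannot be upgraded to Lipschitz continuity in any $W_p$ with $p<2$, however smooth the reward. Theorem \ref{thm:disc} shows that a convex interaction can destroy continuity altogether, and gives a counterexample to \cite[Theorem 2.7]{CKTT} as stated. We do not determine the optimal exponent for a single fixed R\'enyi entropy.

\paragraph{Organization}
Section \ref{sec:setting} contains the setting and the statements, and Section \ref{sec:prelim} the tools. The H\"older estimate is proved in Section \ref{sec:upper} and its optimality in Section \ref{sec:lower}. Section \ref{sec:disc} treats the interaction energy. Appendix \ref{sec:app} links the gradient flow to the $L^1$ theory of nonlinear diffusions.

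\section{Setting, assumptions and main results}\label{sec:setting}

\textbf{Frequently used notation}. We identify absolutely continuous measures with their densities and write $\mu[\phi]=\int\phi\dd\mu$. Norms and inner products of vector fields along a curve $(\mu_t)$ are those of $L^2(\mu_t)$. Besides $W_p$ we use
\[
\TV(\mu,\nu)=\min\mathbb P(X\ne Y),\qquad \db(\mu,\nu)=\min\mathbb E\big[|X-Y|\wedge1\big],
\]
the minima being over couplings $X\sim\mu$, $Y\sim\nu$. The distance $\db$ is equivalent to the bounded Lipschitz distance and is smaller than both $\TV$ and $W_p$. We write $B_r$ for the open ball of radius $r$ at the origin, and $C_b^\infty$ for smooth functions that are bounded together with all their derivatives.

\subsection{Setting and assumptions}

The following is \cite[Assumption 2.1]{CKTT} with no potential energy and a convex interaction. It is in force throughout.

\begin{assumption}[McCann's condition]\label{ass}
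\leavevmode
\begin{enumerate}[(a)]
\item $U:[0,\infty)\to\R$ is continuous, convex, superlinear and differentiable on $(0,\infty)$. It satisfies $U(0)=0$ and $\liminf_{r\to0}r^{-\alpha}U(r)>-\infty$ for some $\alpha>\frac d{d+2}$. The function $P(r)r^{1/d-1}$ is nondecreasing, and $U(r+s)\le C(1+U(r)+U(s))$.
\item $W\in C^1(\R^d)$ is nonnegative, even and convex, and $W(x+y)\le C(1+W(x)+W(y))$.
\end{enumerate}
\end{assumption}

We set $\cE=+\infty$ on measures that are not absolutely continuous, and denote by $\cI$ the squared slope of $\cE$. We use the following results from \cite{AGS}.

\begin{enumerate}[(F1)]
\item (Theorems 10.4.6 and 10.4.13.) A measure $\mu\in\cD(\cE)$ has $\cI(\mu)<\infty$ if and only if $P(\mu)\in W^{1,1}_{\rm loc}$ and $\nabla P(\mu)+\mu\,\nabla W*\mu=\mu\,\xi_\mu$ for some $\xi_\mu\in L^2(\mu)$. In that case $\xi_\mu$ is the minimal subgradient of $\cE$, it lies in the $L^2(\mu)$-closure of the gradients of test functions, and $\cI(\mu)=\|\xi_\mu\|^2$. If $W=0$, then moreover $P(\mu)\in W^{1,1}(\R^d)$.
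\item (Theorems 11.2.1 and 11.2.8.) The gradient flow $(S_t)$ of $\cE$ is a semigroup of $W_2$-contractions on $\cP_2(\R^d)$. It solves the equation in \eqref{eq:control} with $u=0$ and decreases $\cE$ and $\cI$. At any $\mu\in\cD(\cI)$ its right velocity is $-\xi_\mu$. For all $\mu,\nu$ and $t>0$,
\begin{equation}\label{eq:reg}
\cE(S_t\mu)\le\cE(\nu)+\frac{W_2^2(\mu,\nu)}{2t},\qquad \cI(S_t\mu)\le\cI(\nu)+\frac{W_2^2(\mu,\nu)}{t^2}.
\end{equation}
\item (Corollary 2.4.10 and Section 10.1.2.) If $(\mu_t)$ solves the continuity equation with velocity $v_t$ and $\int_0^T(\|v_t\|^2+\cI(\mu_t))\dd t<\infty$, then $\cE(\mu_t)$ is absolutely continuous on $[0,T]$ with derivative $\ip{\xi_{\mu_t}}{v_t}$.
\end{enumerate}

\subsection{The value function}

\begin{definition}
A pair $(\mu_t,u_t)_{t\ge0}$ is \emph{admissible} if $\mu_\cdot$ is $W_2$-continuous, $\int_0^\infty e^{-t}\|u_t\|^2\dd t<\infty$, $\int_0^T\cI(\mu_t)\dd t<\infty$ for all $T$, and $\mu_\cdot$ solves the continuity equation with velocity $u_t-\xi_{\mu_t}$. Its action $\cA(\mu_\cdot,u_\cdot)$ is the integral in \eqref{eq:control}. For $\mu\in\cD(\cE)$, the value $\Phi(\mu)$ is the supremum of the action over admissible pairs with $\mu_0=\mu$.
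\end{definition}

This is the class of curves for which the controlled EVI is proved in \cite[Proposition 3.4]{CKTT}. There $u$ is also required to lie in the closure of the gradients. This does not change $\Phi$, since projecting $u$ preserves the curve and lowers the cost. We take discount parameter $\lambda=1$, and we normalize \eqref{eq:energy} so that \eqref{eq:control} with $u=0$ is exactly its gradient flow. Multiplying $U$ or $W$ by a positive constant only changes constants in the proofs.

Using the zero control up to time $\tau$ gives
\begin{equation}\label{eq:DPP}
\Phi(\mu)\ge\int_0^\tau e^{-t}h(S_t\mu)\dd t+e^{-\tau}\Phi(S_\tau\mu).
\end{equation}

\subsection{Main results}

All our rewards are $\db$-Lipschitz. They are therefore bounded and weakly continuous, and satisfy the hypotheses of \cite{CKTT} for every $p$. Examples are the linear rewards $h(\mu)=\mu[\psi]$ with $\psi\in C_b^\infty$.

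\begin{theorem}\label{thm:upper}
Let $W=0$ and let $h$ be $L$-Lipschitz for $\db$. Then $\Phi$ extends continuously to $\cP_2(\R^d)$, and for all $\mu,\nu$ and all $p\in[1,2]$,
\[
|\Phi(\mu)-\Phi(\nu)|\le2L\,W_p(\mu,\nu)^{\frac{2p}{p+2}},\qquad|\Phi(\mu)-\Phi(\nu)|\le2L\,\db(\mu,\nu)^{\frac23}.
\]
\end{theorem}

The matching lower bounds hold already on the set $\cK$ of probability densities bounded by $2$ and supported in $[-4,4]^d$. Put
\[
\omega_p(\delta)=\sup\big\{|\Phi(\mu)-\Phi(\nu)|:\ \mu,\nu\in\cK,\ W_p(\mu,\nu)\le\delta\big\}.
\]
Let $P_*$ and $U_*$ vanish on $[0,1]$, and for $r>1$ set
\[
P_*(r)=\frac1{\log\frac r{r-1}},\qquad U_*(r)=r\int_1^r\frac{P_*(s)}{s^2}\dd s.
\]
Since $r/P_*(r)=\sum_{j\ge1}r^{1-j}/j$ for $r>1$, the function $P_*(r)/r$ is continuous and increases from $0$ to $1$. Hence $U_*$ is $C^1$ and convex, has pressure $P_*$, and behaves like $r\log r$ at infinity. It satisfies Assumption \ref{ass} in every dimension.

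\begin{theorem}\label{thm:single}
Let $d\ge2$, $U=U_*$ and $W=0$. There exist $\psi\in C_c^\infty(\R^d)$ and $c,\delta_0>0$ such that, for $h(\mu)=\mu[\psi]$, all $p\in[1,2)$ and all $0<\delta\le\delta_0$,
\[
\omega_p(\delta)\ge c\,\delta^{\frac{2p}{p+2}}\,|\log\delta|^{-2d-5}.
\]
In particular $\Phi$ is not H\"older continuous in $W_p$ with any exponent larger than $\frac{2p}{p+2}$.
\end{theorem}

\begin{theorem}\label{thm:renyi}
Let $d\ge3$. There exist $\psi\in C_b^\infty(\R^d)$ and $c,C,\delta_0>0$, depending only on $d$, with the following property. If $U(r)=\frac{r^m}{m-1}$ with $m\ge2$, $W=0$, $h(\mu)=\mu[\psi]$ and $p\in[1,2)$, then
\[
\omega_p(\delta)\ge c\,\delta^{\frac{2p}{p+2}}\qquad\text{whenever}\quad C\,m^{-\frac{p+2}{2p}}\le\delta\le\delta_0.
\]
In particular, for large $m$ the $W_p$-Lipschitz constant of $\Phi$ is at least a constant multiple of $m^{1/p-1/2}$.
\end{theorem}

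\begin{theorem}\label{thm:disc}
Let $d\ge2$, $p\in[1,2)$, $U(r)=r\log r$ and
\[
h(\mu)=-\iint\frac{(x_1-y_1)^2}{1+(x_1-y_1)^2}\dd\mu(x)\dd\mu(y).
\]
There is a smooth $W$ satisfying Assumption \ref{ass} for which the following hold.
\begin{enumerate}[(a)]
\item $\Phi$ is $W_2$-Lipschitz and strictly negative on $\cD(\cE)$.
\item For every $\mu\in\cD(\cE)$ there are $\mu_n\in\cD(\cE)$ with $W_p(\mu_n,\mu)\to0$ and $\Phi(\mu_n)\to0$.
\item The upper semicontinuous relaxation $\Phi^*$ of $\Phi$ in $W_p$ vanishes identically. It is not a viscosity subsolution in the sense of \cite[Definitions 2.5 and 2.6]{CKTT}.
\end{enumerate}
\end{theorem}

\begin{remark}
Item (c) contradicts the subsolution part of \cite[Theorem 2.7]{CKTT}. The step that fails is the identity $\sup(\Phi-f^\dagger)=\sup(\Phi^*-f^\dagger)$ in the proof of Proposition 4.3(b) there, where the test function $f^\dagger$ is not $W_p$-continuous. Our sequences $\mu_n$ are unbounded in $W_2$. The example therefore does not exclude continuity on $W_2$-balls, and it does not contradict the assertion that $\Phi$ itself is the unique viscosity solution.
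\end{remark}

\section{Preliminary results}\label{sec:prelim}

\subsection{Comparing controlled and free curves}

\begin{lemma}\label{lem:stab}
Every admissible pair satisfies $W_2(\mu_{t+s},S_s\mu_t)\le\int_t^{t+s}\|u_r\|\dd r$.
\end{lemma}

\begin{proof}
Take $t=0$, and let $\sigma_s=S_s\mu_0$. Let $\pi_s$ be the optimal plan between $\mu_s$ and $\sigma_s$. By \cite[Theorem 8.4.7 and Lemma 4.3.4]{AGS} and the monotonicity of the subdifferential, for a.e.\ $s$,
\[
\frac{\mathrm d}{\mathrm ds}\frac12W_2^2(\mu_s,\sigma_s)\le\int\ip{x-y}{u_s(x)-\xi_{\mu_s}(x)+\xi_{\sigma_s}(y)}\dd\pi_s\le\|u_s\|\,W_2(\mu_s,\sigma_s).
\]
Integrating this differential inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $(\gamma_\theta)_{\theta\in[0,1]}$ be a $W_2$-geodesic with $\gamma_0\in\cD(\cI)$. Let $\tau>0$ and $b=W_2(\gamma_0,\gamma_1)/\tau$. Then $\sigma_s=S_s\gamma_{s/\tau}$ is admissible on $[0,\tau]$, with a control such that $\|u_s\|\le b$ for a.e.\ $s$.
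\end{lemma}

\begin{proof}
By \eqref{eq:reg}, $\cI(\sigma_s)\le\cI(\gamma_0)+b^2$. By contraction,
\begin{equation}\label{eq:steer}
W_2(\sigma_{s+r},S_r\sigma_s)\le W_2(\gamma_{(s+r)/\tau},\gamma_{s/\tau})=br.
\end{equation}
Since also $W_2(S_r\sigma_s,\sigma_s)\le r\,\cI(\sigma_s)^{1/2}$, the curve is Lipschitz. Let $v_s$ be its tangent velocity and set $u_s=v_s+\xi_{\sigma_s}$. For $\zeta\in C_c^\infty(\R^d)$ and a.e.\ $s$, (F2) gives
\[
\ip{\nabla\zeta}{u_s}=\lim_{r\downarrow0}\frac{\sigma_{s+r}[\zeta]-(S_r\sigma_s)[\zeta]}r\le b\,\|\nabla\zeta\|_{L^2(\sigma_s)}.
\]
The inequality follows from \eqref{eq:steer} and a Taylor expansion of $\zeta$ along an optimal plan. Now let $\zeta$ range over a countable family that is dense for the $C^1$ norm. As $u_s$ lies in the closure of the gradients, $\|u_s\|\le b$.
\end{proof}

\subsection{Bounds for linear rewards}

\begin{lemma}\label{lem:linear}
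Let $W=0$, $U\ge0$, $\phi\in C_b^\infty$ and $h(\mu)=\mu[\phi-\frac12|\nabla\phi|^2]$. For every admissible pair,
\begin{equation}\label{eq:action}
\cA(\mu_\cdot,u_\cdot)=\mu_0[\phi]+\lim_{T\to\infty}\int_0^Te^{-t}\Big(\int P(\mu_t)\Delta\phi\dd x-\frac12\|u_t-\nabla\phi\|^2\Big)\dd t.
\end{equation}
Moreover,
\begin{equation}\label{eq:above}
\Phi(\mu)\le\mu[\phi]+\cE(\mu)\qquad\text{for all }\mu\in\cD(\cE).
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi_t=\xi_{\mu_t}$ and $v_t=u_t-\xi_t$. Since $\ddt\mu_t[\phi]=\ip{\nabla\phi}{v_t}$, we have
\[
h(\mu_t)-\frac12\|u_t\|^2+e^t\ddt\big(e^{-t}\mu_t[\phi]\big)=-\ip{\nabla\phi}{\xi_t}-\frac12\|u_t-\nabla\phi\|^2.
\]
By (F1), $-\ip{\nabla\phi}{\xi_t}=\int P(\mu_t)\Delta\phi$, and \eqref{eq:action} follows. By (F3), the right-hand side of the last display also equals
\[
-\ip{\xi_t}{v_t}-\frac12\|\xi_t\|^2-\frac12\|v_t-\nabla\phi\|^2\le-\ddt\cE(\mu_t).
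\]
Finally $-\int_0^Te^{-t}\ddt\cE(\mu_t)\dd t\le\cE(\mu_0)$ because $\cE\ge0$. This proves \eqref{eq:above}.
\end{proof}

\section{The H\"older estimate}\label{sec:upper}

We first show that $\Phi$ inherits Lipschitz bounds from the free flow. Given a controlled curve from $\mu$, we build one from $\nu$ by copying the displacements that the control produces.

\begin{proposition}\label{prop:transfer}
Let $D$ be either $\TV$ or $W_q$ with $q\in[1,2]$, and suppose that every $S_t$ is a contraction for $D$. If $h$ is $L$-Lipschitz for $\db$, then $\Phi$ is $L$-Lipschitz for $D$ on $\cD(\cE)$.
\end{proposition}

\begin{proof}
Fix $\mu,\nu\in\cD(\cE)$, an admissible pair starting at $\mu$, and $\tau>0$. Put $a_{-1}=0$ and $a_k=\int_{k\tau}^{(k+1)\tau}\|u_t\|\dd t$ for $k\ge0$. We construct measures $\nu^k$ with $\nu^0=\nu$ and
\begin{equation}\label{eq:chain}
D(\mu_{k\tau},\nu^k)\le D(\mu,\nu),\qquad W_2(\nu^{k+1},S_\tau\nu^k)\le a_k.
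\end{equation}
Given $\nu^k$, let $(X,Y)$ be a $D$-optimal coupling of $S_\tau\mu_{k\tau}$ and $S_\tau\nu^k$. By Lemma \ref{lem:stab} and the gluing lemma there is $X'\sim\mu_{(k+1)\tau}$ with $\mathbb E|X'-X|^2\le a_k^2$. Let $\nu^{k+1}$ be the law of $Y'=Y+X'-X$. Since $X'-Y'=X-Y$, both inequalities in \eqref{eq:chain} hold at the next step.

Set $\nu_t=S_t\nu$ on $[0,\tau]$. For $k\ge1$ and $s\in[0,\tau]$, set $\nu_{k\tau+s}=S_s\gamma^k_{s/\tau}$, where $\gamma^k$ is a geodesic from $S_\tau\nu^{k-1}$ to $\nu^k$. These pieces join continuously. By Lemma \ref{lem:steer} the curve is admissible, with a control $\tilde u$ such that
\[
\int_0^\infty e^{-t}\|\tilde u_t\|^2\dd t\le\sum_{k\ge1}e^{-k\tau}\frac{a_{k-1}^2}\tau\le\int_0^\infty e^{-t}\|u_t\|^2\dd t.
\]
For $t=k\tau+s$ with $s\in[0,\tau]$ we have
\[
W_2(\nu_t,S_s\nu^k)\le a_{k-1},\qquad D(S_s\nu^k,S_s\mu_{k\tau})\le D(\mu,\nu),\qquad W_2(S_s\mu_{k\tau},\mu_t)\le a_k.
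\]
Hence $h(\nu_t)\ge h(\mu_t)-L\,(D(\mu,\nu)+a_{k-1}+a_k)$, and therefore
\[
\Phi(\nu)\ge\cA(\mu_\cdot,u_\cdot)-L\,D(\mu,\nu)-2L\tau e^\tau\int_0^\infty e^{-t}\|u_t\|\dd t.
\]
Let $\tau\to0$, take the supremum over admissible pairs, and exchange $\mu$ and $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The flow contracts $W_2$ by (F2) and $\TV$ by Lemma \ref{lem:L1}. So $\Phi$ is $L$-Lipschitz for both distances on $\cD(\cE)$. It extends to a $W_2$-Lipschitz function on $\cP_2(\R^d)$. The extension is still $L$-Lipschitz for $\TV$, as one sees by approximating $\mu,\nu$ by $S_t\mu,S_t\nu$.

Let $(X,Y)$ be a coupling of $\mu$ and $\nu$, and let $r>0$. Put $Z=X$ if $|X-Y|>r$ and $Z=Y$ otherwise. Comparing both measures with the law of $Z$ gives
\[
|\Phi(\mu)-\Phi(\nu)|\le L\,\mathbb E\big[|X-Y|^2\one_{|X-Y|\le r}\big]^{1/2}+L\,\mathbb P(|X-Y|>r).
\]
If the coupling is optimal for $W_p(\mu,\nu)=\delta>0$, the right-hand side is at most $L\delta^{p/2}r^{1-p/2}+L(\delta/r)^p$. Choosing $r=\delta^{p/(p+2)}$ gives the first estimate. If the coupling is optimal for $\db(\mu,\nu)=\delta$, the same bound holds with $p=1$ for all $r<1$. Letting $r\uparrow\delta^{1/3}$ gives the second estimate.
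\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

In this section $W=0$ and $d\ge2$. The constants $c,C>0$ depend only on $d$, and $\eps>0$ is small in terms of $d$. We set $\Lambda=1$ if $d\ge3$ and $\Lambda=|\log\eps|$ if $d=2$. The cube $Q=[3,4]\times[0,1]^{d-1}$ will only serve to store mass.

\subsection{A perforated ball}

\begin{lemma}\label{lem:holes}
Let $0<\ell\le\frac14$. There exist $z,\tilde z\in C^{1,1}(\R^d)$ vanishing outside $B_{2\ell}$, and probability densities
\[
\bar\rho,\qquad\mu=\bar\rho-\Delta z,\qquad\nu=\bar\rho-\Delta\tilde z,
\]
vanishing outside $B_{2\ell}\cup Q$, such that:
\begin{enumerate}[(a)]
\item $\bar\rho\le1$, $\nu\le1$, $\mu\le2$, and $\bar\rho=1$ on $\{z>0\}$;
\item $0\le z\le\tilde z\le C\ell^2\eps^2$, $\int z\ge c\,\ell^{d+2}\eps^2/\Lambda$, and $\int(\tilde z-z)\le C\eps^4$;
\item $\int|\nabla z|^2\le C\eps^4$ and $W_2^2(\mu,\bar\rho)\le C\eps^4$;
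\item $W_p(\mu,\nu)\le C\eps^{1+2/p}$ for all $p\in[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work with $\ell=1$ and do not normalize the mass. Let $x_1,\dots,x_N$ be the points of $\eps^{1-2/d}\mathbb Z^d\cap B_1$. Then $N\asymp\eps^{2-d}$, and the balls $B_{2\eps}(x_i)$ are disjoint and have total volume at most $C\eps^2$. Put $A=\bigcup_iB_\eps(x_i)$ and $\bar\rho=\one_{B_2}-\frac12\one_A$.

Let $f$ be the radial function that vanishes outside $B_1$ and satisfies
\[
-f'(r)=\frac1d\Big((r\wedge\eps)^dr^{1-d}-\eps^dr\Big),\qquad0<r\le1.
\]
Then $f\in C^{1,1}$ and $-\Delta f=\one_{B_\eps}-\eps^d\one_{B_1}$. Moreover
\[
0\le f\le C\Lambda\eps^d(|x|\vee\eps)^{2-d},\qquad|\nabla f|\le\eps^d(|x|\vee\eps)^{1-d},
\]
and $\int f=\frac1{2d}\int|x|^2\Delta f\asymp\eps^d$. For a small $\kappa>0$ to be chosen, set
\[
\tilde z=\frac\kappa\Lambda\sum_if(\cdot-x_i).
\]
For $0\le\beta<d$ and $x\in B_2$ we have $\sum_i(|x-x_i|\vee\eps)^{-\beta}\le C(\eps^{-\beta}+N)$. Indeed, a bounded number of the $x_i$ lie within $\sqrt d$ lattice spacings of $x$, and the sum over the others is comparable to at most $N\int_{B_5}|y|^{-\beta}\dd y$. Consequently
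\[
\tilde z\le C\kappa\eps^2,\qquad|\nabla\tilde z|\le C\kappa\eps,\qquad|\Delta\tilde z|\le C\kappa,\qquad-\Delta\tilde z\le\kappa\one_A,
\]
and $\int\tilde z\ge c\kappa\eps^2/\Lambda$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $A$ and supported in $\bigcup_iB_{2\eps}(x_i)$, with $|\nabla\chi|\le C/\eps$ and $|\Delta\chi|\le C/\eps^2$. Put $z=(1-\chi)\tilde z$. Then $|\Delta z|\le C\kappa$. We fix $\kappa\le\frac12$ so that $|\Delta z|$ and $|\Delta\tilde z|$ are at most $\frac14$. Then $\mu,\nu\ge\frac14$ on $B_2$, and (a) holds. Since $\int\chi\tilde z\le C\eps^4$, so does (b).

For (c), note that $\int|\nabla\tilde z|^2=-\int\tilde z\Delta\tilde z\le\int_A\tilde z\le C\eps^4$. Also $|\nabla(\chi\tilde z)|\le C\eps$, and this gradient is supported in a set of volume $C\eps^2$. This bounds $\int|\nabla z|^2$. The path $\bar\rho-s\Delta z$, $s\in[0,1]$, has flux $\nabla z$ and density at least $\frac14$ on $B_2$. The Benamou--Brenier formula gives $W_2^2(\mu,\bar\rho)\le4\int|\nabla z|^2$.

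For (d), the difference $\mu-\nu=\Delta(\chi\tilde z)$ is bounded, is supported in the balls $B_{2\eps}(x_i)$, and has integral zero on each. Rearranging mass inside each ball gives $W_p^p(\mu,\nu)\le C\eps^{p+2}$.

Finally, replace $z,\tilde z$ by $\ell^2z(\cdot/\ell),\ell^2\tilde z(\cdot/\ell)$, and each density $\rho$ by $\rho(\cdot/\ell)$. The three densities have the same mass, which is at most $|B_{2\ell}|\le1$. Add to each the multiple of $\one_Q$ that brings the mass to one.
\end{proof}

Let $U$ be $U_*$ or a R\'enyi entropy, and let $\rho_t=S_t\mu$. By Lemma \ref{lem:L1}, $\rho_t\le2$. Define
\[
q_t=z-\int_0^tP(\rho_s)\dd s,\qquad e(t)=\int(\rho_t-1)^+\dd x.
\]
Integrating the equation in time gives
\begin{equation}\label{eq:q}
-\Delta q_t=\rho_t-\bar\rho.
\end{equation}
Since $P(r)/r$ is bounded on $(0,2]$, both $q_t$ and $\Delta q_t$ belong to $L^1\cap L^\infty$. Hence $q_t\in H^2(\R^d)$. We have $q_t^+\le z$, and $\bar\rho=1$ on $\{z>0\}$. Testing \eqref{eq:q} with $q_t^+$ therefore gives
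\begin{equation}\label{eq:qplus}
\int|\nabla q_t^+|^2=\int q_t^+(\rho_t-1)\le\|z\|_\infty\,e(t).
\end{equation}

\subsection{R\'enyi entropies}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
For $\theta\in(0,1]$ to be chosen, let $\phi(x)=-\theta(1+|x|^2)^{1-d/2}$ and $\psi=\phi-\frac12|\nabla\phi|^2$. Then $\Delta\phi>0$ everywhere and $\Delta\phi\ge c\theta$ on $B_1$. Take $\ell=\frac14$ in Lemma \ref{lem:holes}. Let $\tau=K\eps^2$ and suppose that $m-1\ge K'\eps^{-2}$, where $K'\ge K\ge1$ will be chosen.

Bernoulli's inequality gives $(r-1)^+\le U(r)$. By \eqref{eq:reg} and Lemma \ref{lem:holes}(c),
\[
e(\tau)\le\cE(\rho_\tau)\le\cE(\bar\rho)+\frac{C\eps^4}\tau\le\frac1{m-1}+\frac{C\eps^2}K\le\frac{C\eps^2}K.
\]
The function $q_\tau^+$ vanishes outside $B_{1/2}$. So \eqref{eq:qplus} and the Poincar\'e inequality give $\int q_\tau^+\le C\eps^2/\sqrt K$. We fix $K$ so large that this is at most $\frac12\int z$. Then
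\[
\int_0^\tau\!\!\int_{B_{1/2}}P(\rho_t)\dd x\dd t=\int_{B_{1/2}}(z-q_\tau)\ge\frac12\int z\ge c\eps^2.
\]

Starting from $\mu$, use the control $0$ up to time $\tau$ and the control $\nabla\phi$ afterwards. The second part of the curve is the gradient flow of $\sigma\mapsto\cE(\sigma)-\sigma[\phi]$, which exists by \cite[Theorem 11.2.8]{AGS}. It is admissible because $\nabla\phi$ is bounded. Since $P\Delta\phi\ge0$ and $\tau\le1$ for small $\eps$, formula \eqref{eq:action} yields
\[
\Phi(\mu)\ge\mu[\phi]+c\theta\eps^2-CK\theta^2\eps^2.
\]
We fix $\theta$ so small that the last term is at most half of the preceding one. On the other hand, \eqref{eq:above} and $\nu\le1$ give
\[
\Phi(\nu)\le\nu[\phi]+\frac1{m-1}\le\nu[\phi]+\frac{\eps^2}{K'}.
\]
Also $\mu[\phi]-\nu[\phi]=\int(\tilde z-z)\Delta\phi\ge0$. Fixing $K'$ large, we obtain
\[
\Phi(\mu)-\Phi(\nu)\ge c\eps^2,\qquad W_p(\mu,\nu)\le C\eps^{1+2/p}.
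\]
Given $\delta$, define $\eps$ by $C\eps^{1+2/p}=\delta$. The requirements that $\eps$ be small and that $m-1\ge K'\eps^{-2}$ then hold in the stated range of $\delta$. The bound on the Lipschitz constant follows by taking the smallest $\delta$ in that range.
\end{proof}

\subsection{A single energy}

For a fixed energy the excess mass needs slightly more time than $\eps^2$ to spread. We compensate by placing the perforated ball near a critical point of $\phi$, where waiting costs little.

\begin{proof}[Proof of Theorem \ref{thm:single}]
Fix a smooth $b:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let
\[
\phi(x)=-\int_{|x|}^\infty b(r)^2r\dd r,\qquad\psi=\phi-\frac12|\nabla\phi|^2.
\]
Both functions are in $C_c^\infty$. We have $\nabla\phi=b(|x|)^2x$, and $\Delta\phi=d$ on $B_1$. Take $\ell=|\log\eps|^{-2}$ in Lemma \ref{lem:holes}, and write $P=P_*$.

\medskip
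\noindent\underline{Step 1: the flow stays in the ball.} The function $\rho_s\wedge1$ is a stationary solution lying below $\rho_s$. By Lemma \ref{lem:L1}, $\rho_t\ge\rho_s\wedge1$ for $t\ge s$. If $q_t(x)<0$, then $\rho_s(x)>1$ for a set of times $s<t$ of positive measure. Hence $\rho_t\ge1\ge\bar\rho$ a.e.\ on $\{q_t<0\}$. Testing \eqref{eq:q} with $q_t^-$ gives
\[
\int|\nabla q_t^-|^2=-\int q_t^-(\rho_t-\bar\rho)\le0.
\]
Thus $0\le q_t\le z$. In particular $q_t=0$ and $\rho_t=\bar\rho$ outside $B_{2\ell}$.

\medskip
\noindent\underline{Step 2: the flow reaches $\bar\rho$ quickly.} Let $E(t)=\int|\nabla q_t|^2$. By \eqref{eq:q},
\[
E(t)-E(s)=\int(q_t-q_s)(\rho_t+\rho_s-2\bar\rho).
\]
The curve $q_t$ is Lipschitz in $L^2$ and $\rho_t$ is weakly continuous in $L^2$. So $E$ is Lipschitz, and for a.e.\ $t$ and every $\eta>0$,
\[
E'(t)=-2\int(\rho_t-\bar\rho)P(\rho_t)\le-2\int(\rho_t-1)^+P(\rho_t)\le-2P(1+\eta)\big(e(t)-\eta\big).
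\]
Here we used that $\{\rho_t>1\}\subset B_{2\ell}$ has volume at most one. Let $Z=C\ell^2\eps^2$ be the bound for $z$ in Lemma \ref{lem:holes}(b). By \eqref{eq:qplus} and Step 1, $e(t)\ge E(t)/Z$. Therefore
\[
E(t)\le\eta Z+E(0)\exp\big(-2P(1+\eta)\,t/Z\big).
\]
Take $\eta=\eps^{12}$, so that $P(1+\eta)\ge(13|\log\eps|)^{-1}$. At time $\tau=78Z|\log\eps|^2$ we get $E(\tau)\le C\eps^{12}$. By \eqref{eq:q} and duality, $W_1(\rho_\tau,\bar\rho)\le\int|\nabla q_\tau|\le C\eps^6$. Theorem \ref{thm:upper} now gives
\begin{equation}\label{eq:step2}
\Phi(\rho_\tau)\ge\Phi(\bar\rho)-C\eps^4.
\end{equation}

\medskip
\noindent\underline{Step 3: the value at $\bar\rho$.} Let $X_t$ be the flow of $\nabla\phi$. It fixes the points of $Q$. For $0<|x|<2\ell$, put $r_t=|X_t(x)|$. Then $\dot r_t=b(r_t)^2r_t$, and so
\[
\det\nabla X_t(x)=\Big(\frac{r_t}{r_0}\Big)^db(r_t)^2,\qquad\ddt\frac1{b(r_t)}=-b'(r_t)\,r_t\le C.
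\]
If $r_t\le1$, the determinant is at least $1$. If $r_t>1$, it is at least $(2\ell)^{-2}(1+Ct)^{-2}$. Hence $(X_t)_\#\bar\rho\le1$ for all $t\le T:=c/\ell$.

Follow this curve with control $\nabla\phi$ until time $T$, and then stay at rest with control $0$. The pressure vanishes at all times, so the pair is admissible. By \eqref{eq:action},
\begin{equation}\label{eq:step3}
\Phi(\bar\rho)\ge\bar\rho[\phi]-Ce^{-T}\ge\bar\rho[\phi]-C\eps^4,
\end{equation}
since $T=c|\log\eps|^2$.

\medskip
\noindent\underline{Step 4: conclusion.} By Step 1 and \eqref{eq:q},
\[
\rho_t[\phi]=\bar\rho[\phi]-d\int q_t\ge\bar\rho[\phi]-C\ell^{d+2},\qquad\rho_t\big[|\nabla\phi|^2\big]\le C\ell^{d+2}.
\]
Thus $h(\rho_t)\ge\bar\rho[\phi]-C\ell^{d+2}$. Combining this with \eqref{eq:DPP}, \eqref{eq:step2} and \eqref{eq:step3} gives
\[
\Phi(\mu)\ge\bar\rho[\phi]-C\tau\ell^{d+2}-C\eps^4.
\]
Since $\cE(\nu)=0$, \eqref{eq:above} gives $\Phi(\nu)\le\nu[\phi]=\bar\rho[\phi]-d\int\tilde z$. Recall that $\tau\le C\eps^2|\log\eps|^{-2}$ and $\Lambda\le|\log\eps|$. For small $\eps$ we conclude that
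\[
\Phi(\mu)-\Phi(\nu)\ge\ell^{d+2}\eps^2\Big(\frac c{|\log\eps|}-\frac C{|\log\eps|^2}\Big)-C\eps^4\ge c\,\eps^2|\log\eps|^{-2d-5}.
\]
Together with Lemma \ref{lem:holes}(d), this proves the theorem.
\end{proof}

\section{Discontinuity caused by an interaction}\label{sec:disc}

We choose a potential whose stiffness in the direction $e_1$ grows along the direction $e_2$. A small mass placed far along $e_2$ is then negligible in $W_p$, yet it squeezes the rest of the measure towards a hyperplane.

Fix $a\in(p,2)$ and an even integer $k\ge4/(2-a)$. Write $\langle s\rangle=\sqrt{1+s^2}$ and $g(s)=\langle s\rangle^a$, and set
\begin{equation}\label{eq:W}
W(x)=g(x_2)\,x_1^2+x_1^k+4|x|^2.
\end{equation}
We will use the elementary bounds
\[
0\le g''\le2,\qquad|g'(s)|\le2\langle s\rangle^{a-1},\qquad0\le sg'(s)\le2g(s),\qquad g(s+t)\le2g(s)g(t).
\]

\begin{lemma}
The potential \eqref{eq:W} satisfies Assumption \ref{ass}(b).
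\end{lemma}

\begin{proof}
It is smooth, even and nonnegative. Young's inequality gives $g(x_2)x_1^2\le\langle x_2\rangle^2+|x_1|^{4/(2-a)}$. So $1+W$ is comparable to $1+|x|^2+x_1^k$, and the doubling condition follows.

For convexity, only the block of the Hessian in $(x_1,x_2)$ needs attention. There
\[
\partial_{11}W\ge2g(x_2)+2x_1^{k-2},\qquad\partial_{22}W\ge8,\qquad(\partial_{12}W)^2\le16\langle x_2\rangle^{2a-2}x_1^2.
\]
If $x_1^2\le\langle x_2\rangle^{2-a}$, the last quantity is at most $16g(x_2)$. Otherwise $|x_1|>1$, and it is at most $16|x_1|^{2a/(2-a)}\le16x_1^{k-2}$. In both cases $(\partial_{12}W)^2\le\partial_{11}W\,\partial_{22}W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Write $\beta(s)=s^2/(1+s^2)$. The reward is $2$-Lipschitz for $\db$. It is nonpositive, and strictly negative on absolutely continuous measures.

\medskip
\noindent\underline{Proof of (a).} The Lipschitz bound is Proposition \ref{prop:transfer} with $D=W_2$. Suppose that an admissible pair starting at $\mu$ has action at least $-\delta$. Then $\int_0^\infty e^{-t}\|u_t\|^2\dd t\le2\delta$. By Lemma \ref{lem:stab}, $W_2(\mu_t,S_t\mu)\le C\sqrt\delta$ for $t\le1$. Hence
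\[
-\delta\le\int_0^1e^{-t}h(S_t\mu)\dd t+C\sqrt\delta.
\]
The integral is strictly negative, so $\delta$ is bounded away from zero.

\medskip
\noindent\underline{Proof of (b).} Fix $\gamma\in(p,a)$ and let
\[
\mu_n=(1-n^{-\gamma})\mu+n^{-\gamma}\mu(\cdot-ne_2).
\]
Then $\mu_n\in\cD(\cE)$, by convexity of the entropy and the doubling condition. Also $W_p^p(\mu_n,\mu)\le n^{p-\gamma}\to0$. Fix $T>0$ and write $\rho_t=S_t\mu_n$. In the rest of this proof, $C$ may depend on $\mu$ and $T$ but not on $n$.

For a smooth $\zeta:\R\to\R$ with bounded second derivative and $i\in\{1,2\}$, the map $t\mapsto\rho_t[\zeta(x_i)]$ is absolutely continuous and
\begin{equation}\label{eq:virial}
\ddt\rho_t[\zeta(x_i)]=\rho_t[\zeta''(x_i)]-\frac12\iint\big(\zeta'(x_i)-\zeta'(y_i)\big)\,\partial_iW(x-y)\dd\rho_t\dd\rho_t.
\end{equation}
To justify this, note that for fixed $n$ the second moment of $\rho_t$ and $\iint W(x-y)\dd\rho_t\dd\rho_t$ are bounded on $[0,T]$. Since $|\nabla W|\le C(1+W)$, identity \eqref{eq:virial} for compactly supported $\zeta$ follows from the weak form of the equation, by cutting off the other variables and symmetrizing. A general $\zeta$ is approximated by compactly supported ones with uniformly bounded second derivatives. Dominated convergence applies because $|x_i\,\partial_iW(x)|\le kW(x)$.

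Define
\[
J(t)=\iint g(x_2-y_2)(x_1-y_1)^2\dd\rho_t\dd\rho_t,\qquad M(t)=\rho_t[g(x_2)].
\]
We apply \eqref{eq:virial} with four choices of $\zeta$.

First take $i=1$ and $\zeta(s)=s^2/2$. Since $x_1\partial_1W\ge2g(x_2)x_1^2$, and $\mu_n$ has the same first marginal as $\mu$,
\begin{equation}\label{eq:J}
\int_0^TJ(t)\dd t\le T+\frac12\mu[x_1^2]\le C.
\end{equation}

Next take $i=2$ and $\zeta(s)=s$. This shows that $\bar x_2=\rho_t[x_2]$ is constant in time. It is bounded in $n$ because $\gamma>1$.

Next take $i=2$ and $\zeta(s)=\langle s\rangle$. The double integral is nonnegative, because $\zeta'$ is increasing and $\partial_2W(x)$ has the sign of $x_2$. Hence
\begin{equation}\label{eq:tight}
\rho_t[\langle x_2\rangle]\le\mu_n[\langle x_2\rangle]+T\le C\qquad\text{for }t\le T.
\end{equation}

Finally take $i=2$ and $\zeta=g$. We have $\partial_2W=g'(x_2)x_1^2+8x_2$ and $|g'(x_2)-g'(y_2)|\le2|x_2-y_2|$. Therefore
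\[
M'(t)\ge-2J(t)-8\,\rho_t\big[g'(x_2)(x_2-\bar x_2)\big]\ge-2J(t)-CM(t).
\]
Since $M(0)\ge n^{-\gamma}\mu[g(x_2+n)]\to\infty$, Gronwall's lemma and \eqref{eq:J} give
\begin{equation}\label{eq:M}
\inf_{t\le T}M(t)\ge e^{-CT}M(0)-C\longrightarrow\infty\qquad\text{as }n\to\infty.
\end{equation}

We now show that \eqref{eq:J} and \eqref{eq:M} force $h(\rho_t)$ to be small. For any third point $w$,
\[
\beta(x_1-y_1)\le2\beta(x_1-w_1)+2\beta(y_1-w_1),\qquad g(w_2)\le2g(x_2)g(x_2-w_2).
\]
Multiply the first inequality by $g(w_2)/(g(x_2)g(y_2))$ and integrate in $x,y,w$ against $\rho_t$. Using the second inequality, $g\ge1$ and $\beta(s)\le s^2$, we obtain
\[
M(t)\iint\frac{\beta(x_1-y_1)}{g(x_2)g(y_2)}\dd\rho_t\dd\rho_t\le8J(t).
\]
Let $R\ge1$. By \eqref{eq:tight}, the set where $\langle x_2\rangle>R$ or $\langle y_2\rangle>R$ has $\rho_t\otimes\rho_t$-measure at most $C/R$. On its complement $g(x_2)g(y_2)\le R^4$. Thus
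\[
|h(\rho_t)|\le\frac CR+8R^4\,\frac{J(t)}{M(t)}.
\]
Integrating, and letting $n\to\infty$ and then $R\to\infty$, shows that $\int_0^T|h(\rho_t)|\dd t\to0$. Since
\[
0\ge\Phi(\mu_n)\ge-\int_0^T|h(\rho_t)|\dd t-e^{-T}
\]
and $T$ is arbitrary, $\Phi(\mu_n)\to0$.

\medskip
\noindent\underline{Proof of (c).} We have $\Phi^*\le0$. By (b), $\Phi^*=0$ on the dense set $\cD(\cE)$, so $\Phi^*\equiv0$ by upper semicontinuity. This conclusion does not depend on which nonpositive values are assigned to $\Phi$ outside $\cD(\cE)$.

Fix $\rho\in\cD(\cI)$. In \cite[Definition 2.5]{CKTT}, take coefficient one for the quadratic term, $\varphi(s)=s$, and both centres equal to $\rho$. With convexity constant zero, this gives the test pair
\[
f^\dagger(\pi)=W_2^2(\pi,\rho),\qquad g^\dagger(\pi)=2\big(\cE(\rho)-\cE(\pi)\big)+2W_2^2(\pi,\rho).
\]
The subsolution property requires a sequence $(\pi_n)$ that maximizes $\Phi^*-f^\dagger$ and satisfies
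\[
\limsup_n\big(\Phi^*(\pi_n)-g^\dagger(\pi_n)-h(\pi_n)\big)\le0.
\]
Any maximizing sequence converges to $\rho$ in $W_2$. Lower semicontinuity of $\cE$ then gives $\limsup_ng^\dagger(\pi_n)\le0$. The left-hand side above is therefore at least $-h(\rho)>0$, and no such sequence exists.
\end{proof}

\appendix
\section{Appendix}\label{sec:app}

We use the following classical results, which go back to B\'enilan and to Brezis and Crandall \cite{BrCr}, in the form of \cite[Theorems 2.3 and 3.1]{dTEJ}. Let $P$ be continuous and nondecreasing, and let $\rho_0\in L^1\cap L^\infty(\R^d)$. Then $\partial_t\rho=\Delta P(\rho)$ has exactly one distributional solution in $L^1\cap L^\infty((0,T)\times\R^d)$ that attains $\rho_0$ weakly. It satisfies $\|\rho_t\|_\infty\le\|\rho_0\|_\infty$. For two such solutions,
\begin{equation}\label{eq:L1}
\int(\rho_t-\sigma_t)^+\le\int(\rho_0-\sigma_0)^+,
\end{equation}
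and in particular ordered data give ordered solutions.

\begin{lemma}\label{lem:L1}
Let $W=0$. If $\mu\in\cP_2(\R^d)$ has a bounded density, then $S_t\mu$ is the solution just described. Moreover $S_t$ is a contraction for $\TV$ on $\cP_2(\R^d)$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that $\rho_t=S_t\mu$ is uniformly bounded. We use the flow interchange argument of \cite{MMS}. Let $M=\|\mu\|_\infty$, and define
\[
U_M(r)=\big(U(r)-U(M)-U'(M)(r-M)\big)\one_{r\ge M}.
\]
This function is nonnegative, has pressure $(P-P(M))^+$, and satisfies Assumption \ref{ass}(a). By (F1), the minimal subgradient of the corresponding energy at $\rho_t$ is $\xi_{\rho_t}\one_{\{P(\rho_t)>P(M)\}}$. The velocity of $\rho_t$ is $-\xi_{\rho_t}$, so (F3) shows that $\int U_M(\rho_t)$ is nonincreasing. It vanishes at $t=0$, hence at all times. Since $U_M$ is superlinear, its zero set is bounded, and the claim follows.

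For bounded densities, contraction in $\TV$ is \eqref{eq:L1}. For general $\mu,\nu$, convolve both with the same mollifier. This does not increase $\TV$, and the mollified measures converge in $W_2$. We conclude by (F2) and the lower semicontinuity of $\TV$.
\end{proof}

\begin{thebibliography}{CGKPR24}

\bibitem[AGS08]{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[BoC14]{BoCa} F. Bolley and J. A. Carrillo. Nonlinear diffusion: geodesic convexity is equivalent to Wasserstein contraction. \emph{Comm. Partial Differential Equations} 39 (2014). arXiv:1309.1932.

\bibitem[BrC79]{BrCr} H. Brezis and M. G. Crandall. Uniqueness of solutions of the initial-value problem for $u_t-\Delta\varphi(u)=0$. \emph{J. Math. Pures Appl.} 58 (1979), 153--163.

\bibitem[CF87]{CaFr} L. A. Caffarelli and A. Friedman. Asymptotic behavior of solutions of $u_t=\Delta u^m$ as $m\to\infty$. \emph{Indiana Univ. Math. J.} 36 (1987).

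\bibitem[CDJS23]{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson and P. E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem[CM97]{CiMu} D. Cioranescu and F. Murat. A strange term coming from nowhere. In \emph{Topics in the mathematical modelling of composite materials}, Birkh\"auser, 1997.

\bibitem[CKTT24]{CKTT} G. Conforti, R. C. Kraaij, L. Tamanini and D. Tonon. Hamilton--Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv preprint, January 2024. Statement numbers refer to this version.

\bibitem[CKT21]{CKT1} G. Conforti, R. C. Kraaij and D. Tonon. Hamilton--Jacobi equations for controlled gradient flows: the comparison principle. arXiv:2111.13258.

\bibitem[CKT23]{CKT2} G. Conforti, R. C. Kraaij and D. Tonon. Hamilton--Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv:2302.06571.

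\bibitem[CGKPR24]{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato. Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions. \emph{Trans. Amer. Math. Soc.} 377 (2024).

\bibitem[DS08]{DaSa} S. Daneri and G. Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.} 40 (2008).

\bibitem[DS24]{DaSe} S. Daudin and B. Seeger. A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations} 63 (2024).

\bibitem[dTEJ17]{dTEJ} F. del Teso, J. Endal and E. R. Jakobsen. On distributional solutions of local and nonlocal problems of porous medium type. \emph{C. R. Math. Acad. Sci. Paris} 355 (2017). arXiv:1706.05306.

\bibitem[HL26]{HuLi} F. Huang and Z. Liu. Sharp Wasserstein contractivity exponents for the porous medium equation in several dimensions. arXiv:2611.37490.

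\bibitem[MMS09]{MMS} D. Matthes, R. J. McCann and G. Savar\'e. A family of nonlinear fourth order equations of gradient flow type. \emph{Comm. Partial Differential Equations} 34 (2009).

\bibitem[MTV23]{MTV} L. Monsaingeon, L. Tamanini and D. Vorotnikov. The dynamical Schr\"odinger problem in abstract metric spaces. \emph{Adv. Math.} 426 (2023).

\bibitem[PR14]{PiRo} B. Piccoli and F. Rossi. Generalized Wasserstein distance and its application to transport equations with source. \emph{Arch. Ration. Mech. Anal.} 211 (2014).

\bibitem[V\'az05]{Va} J. L. V\'azquez. The porous medium equation. New contractivity results. \emph{Progr. Nonlinear Differential Equations Appl.} 63 (2005), 433--451.

\end{thebibliography}

\end{document}
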